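# Your Adversary Is Not Secretly a Policy Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex policy regularizer in reinforcement learning hedges against an implicit adversary who perturbs the reward. We ask how far this correspondence can be reversed. Given an adversary, the designer may build a new MDP whose soft value should reproduce the worst-case return. It may have its own states, dynamics and discount, and may use any $f$-divergence or $\ell_q$-norm policy regularizers.

Ordinary policy regularization matches the adversary of KL occupancy regularization within a factor $1/(1-\gamma)$, and an $\ell_p$ ball of perturbations within a factor $|\mathcal S|^{1/p}$. We show that both factors are essentially optimal. On an explicit MDP with $2n$ states, improving them to $(1-\varepsilon)/(1-\gamma)$ or $|\mathcal S|^{(1-\varepsilon)/p}$ requires a new MDP of size $2^{n^{\Omega(\varepsilon)}}$. For $\alpha$-divergence adversaries, a factor independent of the MDP's size is attainable for $0<\alpha\le1$, but no small MDP attains one for $\alpha>1$. The resulting policies can also lose a constant fraction of the range of returns. These bounds are unconditional, and follow from viewing the soft Bellman equations as a monotone circuit with real values and cycles.

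## 1 Introduction

Policy regularization is convenient because it leaves dynamic programming intact. A penalty on the action distribution in each state only replaces the maximum in the Bellman equation by a soft maximum (Geist et al., 2019). It also provides robustness (Ortega & Lee, 2014; Husain et al., 2021; Derman et al., 2021; Eysenbach & Levine, 2022). Brekelmans et al. (2022) study identities of the form

$$
\langle\mu,r\rangle-\Omega(\mu)=\inf_{\Delta r\in\mathcal R_\Omega}\langle\mu,r-\Delta r\rangle, \tag{1}
$$

where $\mu$ is the occupancy measure of a policy and $\mathcal R_\Omega$ is a set of reward perturbations. They treat $\alpha$-divergence penalties on the policy and on the occupancy measure side by side. They also suggest reading Eq. (1) from right to left, to turn reward uncertainty into a policy regularizer.

In this work, we determine how far that reading can be taken. An adversary whose budget is shared between states need not correspond to any policy regularizer. It is natural to settle for an approximation, and to enlarge the state space so that the regularizer can track the shared budget. We therefore consider any regularized MDP that receives $r$ through an affine map, and call it a *simulator*. If $\tilde{\mathcal R}$ is the perturbation set of its implicit adversary, we ask for the least *distortion* $\kappa$ with

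$$
\mathcal R_\Omega\subseteq\tilde{\mathcal R}\subseteq\kappa\,\mathcal R_\Omega . \tag{2}
$$

The first inclusion makes the simulator safe against the intended adversary. The second limits how conservative it is.

Write $H=1/(1-\gamma)$. Our contributions are the following.

- **Tight distortion bounds.** Simulators of size $2^{n^{o(1)}}$ have distortion at least $(1-o(1))H$ for the KL occupancy adversary, and at least $|\mathcal S|^{1/p-o(1)}$ for an $\ell_p$ ball (Thm. 1). Policy regularization in the original MDP attains $H$ and $|\mathcal S|^{1/p}$ (Prop. 1).
- **A threshold at $\alpha=1$.** For $0<\alpha\le1$, the optimal distortion of small simulators is $\Theta_\alpha(H)$. For $\alpha>1$ it grows at least polynomially in $|\mathcal S|$ at every fixed discount.
- **A lower bound for policies.** Even if its values are ignored, a small simulator returns a far-from-robust policy for some reward (Thm. 2).
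- **A monotone lower bound for unbalanced covers.** Small monotone networks, even with real values and cycles, cannot separate perfect matchings from graphs covered by $\delta n$ rows and $n^\varepsilon$ columns (Thm. 3). The proof extends the method of Razborov (1985) and Cavalar et al. (2025).

| Work | Representations ruled out | New states allowed | Conclusion |
|---|---|---|---|
| Grand-Clément et al. (2024) | robust Bellman equations | no | no exact recursion |
| Laidlaw et al. (2025) | action-divergence penalties | no | no safe improvement guarantee |
| Fiorini & Pashkovich (2015) | network flows | yes | no small exact formulation |
| Hertrich & Stargalla (2026) | acyclic tropical circuits | yes | no small exact circuit |
| This work | stochastic, cyclic, regularized MDPs | yes | tight distortion; constant policy loss |

*Table 1: Comparison with earlier impossibility results (see Sec. 5.1).*

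## 2 Preliminaries

**Notation.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$. Its normalized discounted state-action occupancy measures form a polytope $\mathcal M$, and the return of $\mu\in\mathcal M$ is $\langle\mu,r\rangle$. We write $\mu(s)=\sum_a\mu(s,a)$ and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

### 2.1 Reward Adversaries

For a continuous convex function $\Omega:\mathcal M\to[0,\infty)$, define

$$
J_\Omega(r)=\max_{\mu\in\mathcal M}\ \langle\mu,r\rangle-\Omega(\mu),
\qquad
\mathcal R_\Omega=\{\Delta r: J_\Omega(\Delta r)\le0\}.
$$

Every affine function on $\mathcal M$ is the return of some reward, so Eq. (1) holds by convex duality. We therefore call $\Omega$ an adversary, and call $\langle\mu,r\rangle-\Omega(\mu)$ the worst-case return of $\mu$. We study two families.

**$\alpha$-Divergence.** Let $\mu_0$ be the occupancy measure of a reference policy $\pi_0$ with full support. For $\alpha>0$, let

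$$
\Omega(\mu)=\frac{1}{\alpha(\alpha-1)}\Big(\sum_{s,a}\mu(s,a)^\alpha\mu_0(s,a)^{1-\alpha}-1\Big),
$$

where the sum is over reachable states. At $\alpha=1$ we take the limit $\mathrm{KL}(\mu\|\mu_0)$. These are the occupancy regularizers of Brekelmans et al. (2022).

**$\ell_p$ Ball.** For $1\le p<\infty$, an adversary restricted to $\|\Delta r\|_p\le1$ gives $\Omega(\mu)=\|\mu\|_q$, where $1/p+1/q=1$ (Gadot et al., 2024).

### 2.2 Regularized MDPs as Simulators

By an $f$-divergence we mean $\sum_a\pi_0(a)f(\pi(a)/\pi_0(a))$, where $\pi_0$ has full support and $f$ is closed and convex with $f\ge0=f(1)$. This includes every $\alpha$-divergence.

**Definition 1.** For $N,b\ge2$, an *$(N,b)$-simulator* consists of:

1. A finite MDP with at most $N$ state-action pairs, dynamics $\tilde P$, initial distribution $\tilde\nu_0$, discount $\tilde\gamma<1$ and occupancy polytope $\tilde{\mathcal M}$. Action sets may depend on the state.
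2. A fixed reward $\tilde r$, and a matrix $\Phi$ with $\Phi\tilde{\mathcal M}\subseteq\mathcal M$ that translates policies back to the original MDP.
3. A closed proper convex regularizer $\omega_v$ on the action simplex of each state $v$. It is arbitrary if $v$ has at most $b$ actions. Otherwise $v$ is *wide*, and $\omega_v$ is a nonnegative multiple of an $f$-divergence or of an $\ell_q$ norm with $1<q\le\infty$. These choices may differ between states.

If some wide state uses a regularizer that is not a multiple of KL, we also require that $1/(1-\tilde\gamma)$, the values $\min\omega_v$, and the entries of $\Phi$ and $\tilde r$ are at most $N$ in absolute value. Otherwise the numerical parameters are unrestricted.

Given a reward $r$ for the original MDP, the simulator solves

$$
\tilde J(r)=\max_{\tilde\mu\in\tilde{\mathcal M}}\ \langle\tilde\mu,\Phi^\top r+\tilde r\rangle-\sum_v\tilde\mu(v)\,\omega_v\big(\tilde\pi(\cdot|v)\big),
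$$

where $\tilde\pi$ is the policy of $\tilde\mu$. An *output* is $\Phi\tilde\mu$ for a maximizer $\tilde\mu$.

Let $\omega_v^*(Q)=\max_\pi\langle\pi,Q\rangle-\omega_v(\pi)$. Then $\tilde J(r)=(1-\tilde\gamma)\langle\tilde\nu_0,V_*\rangle$, where $V_*$ is the unique fixed point of

$$
(\mathcal TV)(v)=\omega_v^*\big(Q(v,\cdot)\big),\qquad Q=\Phi^\top r+\tilde r+\tilde\gamma\tilde PV. \tag{3}
$$

This operator is monotone and satisfies $\mathcal T(V+c)=\mathcal TV+\tilde\gamma c$ for constants $c$ (Geist et al., 2019).

A simulator may be tailored to the MDP and to the adversary, but it is fixed before $r$ is given. The definition covers finite memory, state-dependent strengths and references, reward shaping, and an initial step that selects among many regularizers. The new MDP need not resemble the original one.

**Definition 2.** A simulator has *distortion at most $\kappa$* for $\Omega$ if

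$$
J_{\kappa\Omega}(r)\le\tilde J(r)\le J_\Omega(r)\qquad\text{for all }r.
$$

All three functions increase by $c$ when a constant $c$ is added to $r$. Hence this condition is equivalent to Eq. (2) with $\tilde{\mathcal R}=\{\Delta r:\tilde J(\Delta r)\le0\}$.

## 3 Limits of the Adversarial Interpretation

### 3.1 Ordinary Policy Regularization

We first record what can be achieved without changing the MDP.

**Proposition 1.** *In every MDP, with $\Phi$ the identity:*

1. *The regularizer $H\cdot\mathrm{KL}(\pi\|\pi_0)$ has distortion at most $H$ for the KL adversary.*
2. *For $0<\alpha<1$, a multiple of the $\alpha$-divergence policy regularizer has distortion at most $C_\alpha H$ for the $\alpha$-divergence adversary, where $C_\alpha$ depends only on $\alpha$.*
3. *The regularizer $\|\pi\|_q$ has distortion at most $|\mathcal S|^{1/p}$ for the $\ell_p$ ball.*

These statements follow from known inequalities. See App. A for proofs and attribution.

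### 3.2 Lower Bound: Value Form

The *assignment MDP* has $n$ sources, $n$ sinks and $n$ actions. The initial state is a uniformly random source. Action $j$ moves from any source to sink $j$, and sinks are absorbing under every action. The reference policy is uniform.

**Theorem 1.** *Fix $\gamma,\varepsilon\in(0,1)$ and an adversary from Sec. 2.1. For all sufficiently large $n$, every $(N,b)$-simulator of the assignment MDP with $b\log N\le n^{\varepsilon/4}$ has distortion at least*

$$
\kappa_n=
\begin{cases}
(1-\varepsilon)\,\alpha H & \text{for the $\alpha$-divergence with } 0<\alpha\le1,\\
|\mathcal S|^{(1-\varepsilon)(\alpha-1)} & \text{for the $\alpha$-divergence with } \alpha>1,\\
|\mathcal S|^{(1-\varepsilon)/p} & \text{for the $\ell_p$ ball.}
\end{cases}
$$

Prop. 1 thus has the optimal leading constant for KL, the optimal order in $H$ for $\alpha<1$, and the optimal exponent for every $p$.

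Each $J_\Omega(r)$ here is a convex program in $2n^2$ variables. The obstruction is specific to the regularized Bellman equation.

### 3.3 Lower Bound: Policy Form

A simulator with inaccurate values might still choose good policies. The next theorem rules this out, with no assumption on distortion.

**Theorem 2.** *In the setting of Thm. 1, there is an adversary strength $1/\beta_n$, independent of the simulator, with the following property. For every $(N,b)$-simulator with $b\log N\le n^{\varepsilon/4}$, there is a reward $r$ with all returns in $[-1,1]$ such that every output $\mu$ satisfies*

$$
J_{\Omega/\beta_n}(r)-\Big(\langle\mu,r\rangle-\frac{1}{\beta_n}\Omega(\mu)\Big)\ \ge\ \frac16-\frac1{\kappa_n}.
$$

We call the left side the *regret* of $\mu$. For $\ell_p$ balls and for $\alpha>1$, the bound tends to $1/6$ at every discount. For KL with $\gamma=0.99$ and $\varepsilon=1/2$, it exceeds $1/7$.

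Some restriction on size is necessary. Take a one-state simulator with one action for each vertex $\mu$ of a fine triangulation of $\mathcal M$, and give that action the fixed reward $-\Omega(\mu)$. By uniform continuity of $\Omega$, its regret is arbitrarily small for all rewards simultaneously.

## 4 Analysis of the Assignment MDP

We identify the pair (source $i$, action $j$) with the edge $(i,j)\in[n]^2$, and call $i$ its row and $j$ its column. For a graph $G\subseteq[n]^2$, let $\mathbf 1_G$ be its indicator reward. Then $y_\mu(G)=H\langle\mu,\mathbf 1_G\rangle$ is the probability that the first move lies in $G$. For a set $W$ of columns, write $y_\mu(W)=y_\mu([n]\times W)$.

**A first example.** Compare a policy that follows a perfect matching with one that sends every source to the same sink. Let both act uniformly at the sinks. Their KL occupancy penalties are $(1-\gamma)\log n$ and $\log n$.

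Now choose the matching and the common sink uniformly at random. In both cases each source plays a uniformly random deterministic action, and each sink has expected mass $\gamma/n$. Every policy regularizer on the original MDP therefore charges the two policies equally on average, so its distortion is at least $H$.

A simulator can escape this example by sampling two sources and penalizing a collision. We need a form of congestion that no small simulator detects.

### 4.1 Adversaries Separate Matchings from Covers

A *$(\delta,k)$-cover* is a graph

$$
G=(U\times[n])\cup([n]\times W),\qquad |U|\le\delta n,\quad |W|\le k.
$$

The initial state is uniform, so

$$
y_\mu(G)\le y_\mu(W)+\delta. \tag{4}
$$

A policy that stays in a cover must therefore crowd into few sinks. Each of our adversaries charges heavily for this.

**Lemma 1.** *Fix $\eta,\xi\in(0,1)$, put $k=n^\xi$, and let $n$ be sufficiently large. Take $L$ and $L_0$ from Table 2. There is a reward $r_0$, with $\|r_0\|_\infty\le L/\gamma$ and all returns in $[-L,0]$, such that:*

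1. *For each perfect matching $x$, some $\mu_x\in\mathcal M$ has $y_{\mu_x}(x)=1$, $\langle\mu_x,r_0\rangle=0$ and $\Omega(\mu_x)\le L_0$.*
2. *For all $\mu\in\mathcal M$ and $|W|\le k$, we have $\Omega(\mu)-\langle\mu,r_0\rangle\ge L\,(y_\mu(W)-\eta)$.*

| Adversary | $L$ | $L_0$ |
|---|---|---|
| KL | $\log(n/k)$ | $(1-\gamma)\log n$ |
| $0<\alpha<1$ | $c_\alpha\alpha$ | $c_\alpha(1-\gamma)$ |
| $\alpha>1$ | $c_\alpha\gamma\,(\eta n^2/(2k))^{\alpha-1}$ | $c_\alpha n^{\alpha-1}$ |
| $\ell_p$ ball | $\gamma k^{-1/p}$ | $n^{-1/p}$ |

*Table 2: Prices of congestion and of a matching, where $c_\alpha=1/\lvert\alpha(1-\alpha)\rvert$.*

See App. B for the proof.

### 4.2 Small Simulators Do Not

**Proposition 2.** *There is an absolute constant $C$ with the following property. Consider an $(N,b)$-simulator of the assignment MDP with $n\ge2$ and $N\ge n^2$. Let $r_0$ be a reward and let $\lambda\ge0$, with $\|r_0\|_\infty+\lambda\le N$. Suppose that $\delta\in(0,1]$ and*

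$$
C\delta^{-1}(b\log N)^3\log^2n\le k\le n.
$$

*Then there are a perfect matching $x$ and a $(\delta,k)$-cover $G$ with*

$$
\tilde J(r_0+\lambda\mathbf 1_G)\ge\tilde J(r_0+\lambda\mathbf 1_x)-1/N.
$$

The proof has two parts. App. C uses reward shaping to turn Eq. (3) into a system of monotone equations, each with few arguments. App. D shows that any small system of this kind has a matching whose value is certified by only $O(\log N)$ edges. A random cover containing those edges then receives at least the same value with positive probability.

### 4.3 Proofs of the Lower Bounds

Set $\eta=\delta=\varepsilon/300$ and $k=n^{0.9\varepsilon}$. By Table 2, for large $n$,

$$
(1-3\eta)\,L/L_0\ge\kappa_n. \tag{5}
$$

We may increase $N$ so that it exceeds any fixed polynomial in $n$. After doing so, $(b\log N)^3\log^2n=O(n^{0.75\varepsilon}\log^5n)=o(k)$, so Prop. 2 applies.

**Proof of Thm. 1.** Write $r_\Gamma=r_0+HL\,\mathbf 1_\Gamma$ for a graph $\Gamma$. Both $L$ and $1/L$ are polynomially bounded in $n$. Prop. 2 therefore gives a matching $x$ and a cover $G$ with $\tilde J(r_G)\ge\tilde J(r_x)-\eta L$.

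Lemma 1(2) and Eq. (4) give $J_\Omega(r_G)\le2\eta L$. Lemma 1(1) gives $J_{\kappa\Omega}(r_x)\ge L-\kappa L_0$. If the distortion is at most $\kappa$, then

$$
L-\kappa L_0\le\tilde J(r_x)\le\tilde J(r_G)+\eta L\le3\eta L .
$$

By Eq. (5), $\kappa\ge\kappa_n$. ∎

**Proof of Thm. 2.** Take $\beta_n=L$, and divide $\Omega$, $r_0$, $L_0$ and $L$ by this number. Lemma 1 continues to hold, now with $L=1$ and $L_0\le1/\kappa_n$.

For $t\in[0,1]$, let $r_{\Gamma,t}=r_0+Ht\,\mathbf 1_\Gamma$. All returns of this reward lie in $[-1,1]$. By Prop. 2, choose a matching $x$ and a cover $G$ with $\tilde J(r_{G,1})\ge\tilde J(r_{x,1})-\eta$.

Suppose the theorem fails. Then, for each $\Gamma\in\{x,G\}$ and each $t$, some output for $r_{\Gamma,t}$ has regret below $1/6-L_0$. Let $y_\Gamma(t)$ be the probability that its first move lies in $\Gamma$.

The number $y_\Gamma(t)$ is a subgradient of the convex function $t\mapsto\tilde J(r_{\Gamma,t})$. The two functions agree at $t=0$, so integration gives

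$$
\int_0^1y_G(t)\,dt+\int_0^1\big(1-y_x(t)\big)\,dt\ge1-\eta. \tag{6}
$$

We now bound both integrands.

- For $r_{G,t}$, the output has worst-case return at most $2\eta-(1-t)y_G(t)$, by Lemma 1(2) and Eq. (4). The measure $\mu_x$ achieves at least $-L_0$.
- For $r_{x,t}$, the output has worst-case return at most $t\,y_x(t)$. The measure $\mu_x$ achieves at least $t-L_0$.

With $u=1/6+2\eta<0.174$, the regret assumption gives

$$
(1-t)\,y_G(t)\le u,\qquad t\,\big(1-y_x(t)\big)\le u.
$$

The left side of Eq. (6) is therefore at most

$$
2\int_0^1\min(1,u/t)\,dt=2u\big(1+\log(1/u)\big)<0.96 .
$$

This contradicts $\eta<1/300$. ∎

## 5 Discussion

### 5.1 Comparison with Earlier Separations

**Robust reinforcement learning.** Derman et al. (2021) convert uncertainty sets that decouple across states into policy regularizers. Gadot et al. (2024) show that coupled norm balls lead to occupancy penalties. Grand-Clément et al. (2024) characterize the models of transition uncertainty that admit dynamic programming on the given state space. Laidlaw et al. (2025) show that action-divergence penalties can fail to prevent reward hacking where an occupancy penalty succeeds. Our distortion is analogous to the factors by which Iancu et al. (2015) compare static and nested risk measures. These works do not give size lower bounds for reformulations on a new state space.

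**State entropy.** Ashlag et al. (2025) contrast the local adversary of policy entropy with the global adversary of state entropy. Our argument covers their regularizer as well. On the assignment MDP, negative state entropy equals, up to an additive constant, $\gamma$ times the KL divergence of the sink distribution from uniform. The KL calculation in App. B gives Lemma 1 for this divergence with $L=\gamma\log(n/k)$ and $L_0=0$. Small simulators thus have no finite distortion for it, and suffer regret at least $1/6$.

**Monotone computation.** Fiorini & Pashkovich (2015) and Hertrich & Stargalla (2026) prove exponential lower bounds for exact representations of bipartite matching by flows and by tropical circuits with scalar multiplication. For monotone Boolean circuits, Cavalar et al. (2025) improved the bound of Razborov (1985) to $2^{n^{1/3-o(1)}}$, and Rao (2026) raised the exponent to $1/2$. Lower bounds for real-valued gates go back to Pudlák (1997) and Haken & Cook (1999).

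We do not improve the size exponent for exact matching. Our proof takes its closure operation from Razborov and its random blocks from Cavalar et al. It adds two ingredients. A sunflower lemma for highly unbalanced covers produces the tight distortions. A fixed-point formulation handles cycles without unrolling them.

### 5.2 Related Algorithms

Our bounds do not apply to methods that repeatedly update the reward using the current occupancy measure, such as that of Zahavy et al. (2021). They show that such an outer loop cannot in general be absorbed into one small regularized MDP. Methods that redesign the regularizer after seeing $r$ are also outside the model.

Three questions remain open. We give no matching upper bound for $\alpha>1$. We have not optimized the size exponent $\varepsilon/4$. Finally, our proof does not cover arbitrary convex regularizers at wide states, since a single such conjugate can itself solve a matching problem.

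## 6 Conclusion

Policy regularizers correspond to adversaries, but common adversaries correspond to policy regularizers only approximately. For KL occupancy penalties the best factor is the effective horizon, and for $\ell_p$ balls it is essentially $|\mathcal S|^{1/p}$. Both factors are attained in the original MDP. In the worst case, no simulator of size $2^{n^{o(1)}}$ improves the constant in the first or the exponent in the second.

# Appendix

## A Proof of Prop. 1: Upper Bounds

In each case it suffices to find a policy penalty between $\Omega$ and $\kappa\Omega$. Write $\pi_s=\pi(\cdot|s)$, and let $\mu_{\mathcal S}$ denote the state marginal of $\mu$.

**KL Divergence** (see Moulin & Neu, 2023, Lemma A.1). Let $D=\sum_s\mu(s)\mathrm{KL}(\pi_s\|\pi_{0,s})$. The chain rule gives

$$
\Omega=\mathrm{KL}(\mu_{\mathcal S}\|\mu_{0,\mathcal S})+D.
$$

By the flow constraints, joint convexity and data processing, the first term is at most $\gamma\Omega$. Hence $\Omega\le HD\le H\Omega$.

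**$\ell_p$ Ball.** The policy penalty is $\sum_s\|\mu(s,\cdot)\|_q$. By the triangle and Hölder inequalities, it lies between $\|\mu\|_q$ and $|\mathcal S|^{1/p}\|\mu\|_q$.

**$\alpha$-Divergence, $0<\alpha<1$.** The generator $c_\alpha(1-\alpha+\alpha u-u^\alpha)$ is within constant factors of $(\sqrt u-1)^2$. Indeed, their ratio is positive and continuous, with finite positive limits at $0$, $1$ and $\infty$.

Let $h(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, $h_s=h(\pi_s,\pi_{0,s})$ and $D=\sum_s\mu(s)h_s$. It suffices to prove

$$
D/4\le h(\mu,\mu_0)\le22HD.
$$

The upper bound is a discounted form of the Hellinger chain inequality of Jayram (2009). We include a proof of both bounds.

For the lower bound, note that $D=h(\mu,\mu_{\mathcal S}\pi_0)$. The triangle inequality for $\sqrt h$ and data processing give $\sqrt D\le2\sqrt{h(\mu,\mu_0)}$.

For the upper bound, put $\pi'=\min(\pi,4\pi_0)$ and $\zeta_s=1-\sum_a\pi'(a|s)$. The inequality $(u-4)_+\le\frac43(\sqrt u-1)^2$ gives $\zeta_s\le\frac43h_s$.

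Stop each trajectory at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Consider a process that plays $a$ with probability $\pi'(a|s)$. With the remaining probability $\zeta_s$, it raises a flag and follows $\pi_0$ from that step on. Let $\mu'$ be the law of its final state-action pair.

This process can be coupled to agree with $\pi$ until the flag is raised. Its expected number of unflagged arrivals at $s$ is therefore at most $H\mu(s)$, and

$$
h(\mu,\mu')\le\|\mu-\mu'\|_1\le\tfrac83HD.
$$

Compare it with the process that always follows $\pi_0$ and raises its flag with probability $\zeta_s$, independently of the action. Writing $u'=\pi'/\pi_0$, each unflagged arrival contributes the KL divergence

$$
\sum_a\pi'\log\frac{\pi'}{(1-\zeta_s)\pi_0}
\le\sum_a\pi_0\,(u'\log u'-u'+1)
\le\sum_a\pi_0\,(u'-1)^2\le9h_s .
$$

Thus $h(\mu',\mu_0)\le\mathrm{KL}(\mu'\|\mu_0)\le9HD$. The triangle inequality finishes the proof, since $(3+\sqrt{8/3})^2<22$. ∎

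## B Proof of Lemma 1: The Price of Congestion

**The cases $0<\alpha\le1$.** Take $r_0=0$. Let $\mu_x$ follow $x$ at the sources and act uniformly at the sinks. It agrees with $\mu_0$ on the sinks, and has density ratio $n$ on the edges of $x$. This gives part 1.

Let $Z$ consist of the edges into $W$ and all pairs at sinks in $W$. Then $\mu(Z)=y_\mu(W)$ and $\mu_0(Z)\le k/n$.

For KL, the Donsker–Varadhan inequality with test function $L\mathbf 1_Z$ gives

$$
\Omega(\mu)\ge L\mu(Z)-\log\big(1+e^L\mu_0(Z)\big)\ge L\,y_\mu(W)-\log2.
$$

For $\alpha<1$, Hölder's inequality on $Z$ and on its complement gives

$$
\Omega(\mu)/c_\alpha\ge1-\big(1-y_\mu(W)\big)^\alpha-(k/n)^{1-\alpha}\ge\alpha\,y_\mu(W)-(k/n)^{1-\alpha}.
$$

Both bounds imply part 2 for large $n$.

**The case $\alpha>1$ and the $\ell_p$ ball.** Let $r_0=-L/\gamma$ on every sink action other than action 1, and let $r_0=0$ elsewhere. The sinks have total mass $\gamma$, so all returns lie in $[-L,0]$.

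Let $\mu_x$ follow $x$ and then always play action 1. Its density ratio is $n$ throughout its support, and

$$
\|\mu_x\|_q\le(1-\gamma)n^{-1/p}+\gamma n^{-1/p}=n^{-1/p}.
$$

This gives part 1.

Let $Z=\{(\text{sink }j,\text{ action }1):j\in W\}$ and $u=\mu(Z)/\gamma$. Then $-\langle\mu,r_0\rangle\ge L(y_\mu(W)-u)$. It remains to show that $\Omega(\mu)\ge L(u-\eta)$.

For the $\ell_p$ ball, Hölder's inequality gives $\|\mu\|_q\ge k^{-1/p}\gamma u=Lu$.

For $\alpha>1$, we have $\mu_0(Z)\le\gamma k/n^2$ and $u^\alpha\ge(\eta/2)^{\alpha-1}(u-\eta/2)$. Jensen's inequality then gives

$$
\Omega(\mu)\ge c_\alpha\big(\gamma u^\alpha(n^2/k)^{\alpha-1}-1\big)\ge L(u-\eta/2)-c_\alpha .
$$

This is at least $L(u-\eta)$ for large $n$. ∎

## C Soft Bellman Equations as Monotone Networks

A *monotone network* of fan-in $b$ has finitely many nodes, one of which is the output. Each node $v$ takes values in a compact interval $\Lambda_v$. Given a graph $G\subseteq[n]^2$, it has an equation $z_v=\varphi_v(G,z)$ of one of two kinds:

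- At an *input*, $\Lambda_v=[0,1]$ and $\varphi_v(G,z)=\mathbf 1[e\in G]$ for a fixed edge $e$.
- At a *gate*, $\varphi_v$ is a nondecreasing $\Lambda_v$-valued function of at most $b$ coordinates of $z$.

Cycles are allowed. A *solution on $G$* is a vector $z$ satisfying all the equations. By Tarski's fixed-point theorem, there is a solution below every $z$ with $z\ge\varphi(G,z)$, and a solution above every $z$ with $z\le\varphi(G,z)$.

### C.1 Conjugates at Wide States

**Lemma 2.** *Let $\omega$ be an $f$-divergence, or let $\omega=\rho\|\cdot\|_q$ with $\rho>0$. There are continuous nondecreasing functions $h$ and $g_a$ such that*

$$
\omega^*(Q)=\min_\psi\ \psi+h\Big(\sum_ag_a(Q_a-\psi)\Big). \tag{7}
$$

*A minimizer lies in $[\min Q,\max Q]$ in the first case, and in $[\max Q-\rho,\max Q]$ in the second.*

*Proof.* Write an $f$-divergence as $\sum_a\omega_a(\pi_a)$, where $\omega_a\ge0=\omega_a(\pi_0(a))$. Let $h$ be the identity, and let $g_a(t)=\max_{0\le u\le1}\{ut-\omega_a(u)\}$. Lagrange duality for the constraint $\sum_a\pi_a=1$ on the compact cube gives Eq. (7) with an infimum. Here $\psi$ is the normalization multiplier of Brekelmans et al. (2022, App. C).

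Every subgradient $u$ of $g_a$ at $t$ satisfies $t(u-\pi_0(a))\ge\omega_a(u)\ge0$. The objective is therefore nonincreasing for $\psi<\min Q$ and nondecreasing for $\psi>\max Q$. This locates a minimizer.

For the norm, let $p$ be conjugate to $q$, and take $g_a(t)=t_+^p$ and $h(t)=(t^{1/p}-\rho)_+$. Hölder's inequality and $\|\pi\|_q\le1$ give, for every $\psi$,

$$
\langle\pi,Q\rangle-\rho\|\pi\|_q\le\psi+\big(\|(Q-\psi)_+\|_p-\rho\big)_+ .
$$

Choose $\psi\in[\max Q-\rho,\max Q]$ with $\|(Q-\psi)_+\|_p=\rho$. Equality then holds for $\pi_a\propto(Q_a-\psi)^{p-1}$ supported on $\{a:Q_a>\psi\}$. ∎

### C.2 The Reduction

**Lemma 3.** *Let the simulator, $r_0$ and $\lambda$ be as in Prop. 2, and put $r_G=r_0+\lambda\mathbf 1_G$. There is a monotone network with $N^{O(1)}$ nodes and fan-in $b$ such that, for every $G$, every solution has output in $[\tilde J(r_G),\tilde J(r_G)+1/N]$. The implicit constant is absolute.*

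*Proof.* **Making the rewards monotone.** We use potential shaping (Ng et al., 1999). Fiorini & Pashkovich (2015) use a similar normalization for flows.

For an edge $e$, view row $e$ of $\Phi$ as a cost $\phi_e$ in the simulator. Let $u_e$ be its optimal unregularized cost-to-go, and set

$$
\phi'_e(v,a)=\big[\phi_e(v,a)+\tilde\gamma(\tilde Pu_e)(v,a)-u_e(v)\big]+(1-\tilde\gamma)\langle\tilde\nu_0,u_e\rangle .
$$

The bracket is nonnegative by the Bellman equation. The last term equals $\min_{\tilde\mu}(\Phi\tilde\mu)_e$, which is nonnegative because $\Phi\tilde{\mathcal M}\subseteq\mathcal M$.

The flow constraints give $\langle\tilde\mu,\phi'_e\rangle=\langle\tilde\mu,\phi_e\rangle$ on $\tilde{\mathcal M}$. We may thus replace each $\phi_e$ by $\phi'_e\ge0$ without changing $\tilde J$. When the numerical bounds of Def. 1 apply, the new entries are at most $3N^2$.

**Bounding the values.** Let

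$$
B=\frac{1}{1-\tilde\gamma}\Big(\max_G\|\Phi^\top r_G+\tilde r\|_\infty+\max_v|\min\omega_v|\Big).
$$

If $\|V\|_\infty\le B$, then $\|Q\|_\infty\le B$ and $\|\mathcal TV\|_\infty\le B$ in Eq. (3). When the numerical bounds apply, $B\le N^{O(1)}$. In that case each norm coefficient also satisfies $\rho\le N^2$, because $\min\omega_v\ge\rho/N$.

**Building the network.** Create an input for each edge, and a node $V(v)\in[-B,B]$ for each simulator state. Each $Q(v,a)$ is a constant plus a nonnegative combination of these nodes. A chain of two-argument gates computes it. We then compute $\omega_v^*(Q(v,\cdot))$ as follows.

- If $v$ has at most $b$ actions, use one gate.
- If $v$ is wide with zero or KL regularization, use a chain of gates for the maximum or the log-sum-exp.
- Otherwise use Eq. (7), restricting $\psi$ to multiples of $1/N$ in $[-B-N^2,B+1]$. For each fixed $\psi$ the objective is computed by a chain of monotone gates, and so is the minimum over $\psi$. Rounding an exact minimizer upward raises the objective by at most $1/N$.

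The equation for $V(v)$ clips the result to $[-B,B]$. The output is $(1-\tilde\gamma)\langle\tilde\nu_0,V\rangle$.

The intermediate gates depend continuously and acyclically on the inputs and the state nodes, so they can be given compact ranges. There are $N^{O(1)}$ nodes in total. The numerical bounds are needed only in the third case.

**Accuracy.** Every solution satisfies $\mathcal TV\le V\le\mathcal TV+1/N$. Iterating $\mathcal T$ gives

$$
V_*\le V\le V_*+\frac1{N(1-\tilde\gamma)},
$$

which proves the claim about the output. ∎

## D A Lower Bound for Monotone Networks

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n,M,b\ge2$ and $\delta\in(0,1]$, and suppose that*

$$
C\delta^{-1}(b\log M)^3\log^2n\le k\le n.
$$

*For every monotone network with at most $M$ nodes and fan-in $b$, there are a perfect matching $x$, a $(\delta,k)$-cover $G$, a solution $z$ on $x$ and a solution $z'$ on $G$ such that $z'_{\rm out}\ge z_{\rm out}$.*

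Prop. 2 follows by applying this theorem to the network of Lemma 3, since

$$
\tilde J(r_G)+1/N\ge z'_{\rm out}\ge z_{\rm out}\ge\tilde J(r_x).
$$

We use the following published result of Rao (2020), which sharpens Alweiss et al. (2021). See also Cavalar et al. (2022) for this form.

**Robust Sunflower Lemma.** *There is an absolute constant $C_0$ with the following property. Let $\theta,\tau\in(0,1/2]$ and $s\ge1$. Every family of at least $(C_0\theta^{-1}\log(s/\tau))^s$ sets of size $s$ has a subfamily $\mathcal F$, with $|\mathcal F|\ge2$ and intersection $K$, for which the following holds. A random set that includes each element independently with probability $\theta$ contains $K'\setminus K$ for some $K'\in\mathcal F$ with probability at least $1-\tau$.*

**Parameters.** Set

$$
d=\lceil\log_2M\rceil,\qquad w=bd,\qquad m=7w\log n,
$$

$$
\theta_1=\frac\delta8,\qquad\theta_2=\frac k{4n},\qquad\theta=\frac{\theta_1\theta_2}{m},\qquad R=\frac{2eC_0wm}{\theta}.
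$$

Then $R=O\big(nw^3\log^2n/(\delta k)\big)$. For $C$ large enough, the hypothesis of Thm. 3 gives

$$
R\le\frac n{2e},\qquad\theta_1\ge\frac1n,\qquad w\le\frac{\delta n}2. \tag{8}
$$

Include each row in $U$ with probability $\theta_1$ and each column in $W$ with probability $\theta_2$, all independently. Put $\mathbf G=(U\times[n])\cup([n]\times W)$.

Let $\mathcal K$ be the set of matchings with at most $w$ edges, including the empty one. A *flower with kernel $K\in\mathcal K$* is a nonempty family $\mathcal F\subseteq\mathcal K$ of proper supersets of $K$ such that

$$
\Pr\big[\text{no }K'\in\mathcal F\text{ has }K'\setminus K\subseteq\mathbf G\big]\le(w+1)e^{-m}.
$$

We call the sets $K'\setminus K$ its *petals*.

### D.1 Sunflowers for Unbalanced Covers

**Lemma 4.** *For $1\le s\le w$, every family of more than $R^s$ matchings with $s$ edges contains a flower.*

*Proof.* **Hitting a set of edges.** Let $\mathbf B$ include each edge independently with probability $\theta$. We claim that every edge set $E$ satisfies

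$$
\Pr[\mathbf G\cap E=\emptyset]\le\Pr[\mathbf B\cap E=\emptyset]+e^{-m}. \tag{9}
$$

Suppose $E$ meets $i$ rows and $j$ columns, so that $ij\ge|E|$. With $t=\sqrt{\theta_1\theta_2|E|}$, the left side is at most $e^{-\theta_1i-\theta_2j}\le e^{-2t}$. If $t>m$, this is at most $e^{-m}$. If $t\le m$, then

$$
e^{-2t}\le e^{-2t^2/m}=e^{-2\theta|E|}\le(1-\theta)^{|E|},
$$

because $\theta\le1/2$. This proves Eq. (9).

**Separating the edges.** Following Cavalar et al. (2025), give every row and column an independent uniform label in $[s]$. Block $c$ consists of the edges whose two endpoints both have label $c$.

A fixed matching with $s$ edges has exactly one edge in each block with probability $s!/s^{2s}\ge(es)^{-s}$. For some labeling, the number of members of our family with this property therefore exceeds

$$
\Big(\frac R{es}\Big)^s\ge\Big(\frac{2C_0m}\theta\Big)^s\ge\big(C_0\theta^{-1}\log(se^m)\big)^s .
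$$

Apply the robust sunflower lemma to these members with $\tau=e^{-m}$. We obtain a family $\mathcal F$ with intersection $K$ such that $\mathbf B$ contains a petal with probability at least $1-e^{-m}$. The members are distinct and have equal size, so each properly contains $K$.

**Replacing blocks.** Different blocks share no rows or columns. The restrictions of $\mathbf G$ to the blocks are therefore independent, as are those of $\mathbf B$. Replace the restrictions of $\mathbf B$ by those of $\mathbf G$, one block at a time.

If a block contains an edge of $K$, no petal uses it, and the replacement has no effect. Otherwise every petal has exactly one edge in the block. Condition on all other blocks. The event that no petal is contained then says that this block misses a fixed set of edges. By Eq. (9), the replacement raises its probability by at most $e^{-m}$.

The final failure probability is at most $(s+1)e^{-m}$, so $\mathcal F$ is a flower. ∎

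### D.2 Proof of Thm. 3

**Step 1: Certified values.** We assign a number $\sigma_v(K)\in\Lambda_v$ to each node $v$ and each $K\in\mathcal K$. Given such an assignment and a graph $\Gamma$, define

$$
z^\Gamma_v=\max\{\sigma_v(K):K\in\mathcal K,\ K\subseteq\Gamma,\ |K|\le d\}.
$$

We require

$$
\sigma_v(K)=\max\Big\{\varphi_v(K,z^K),\ \max_{\mathcal F}\ \min_{K'\in\mathcal F}\sigma_v(K')\Big\}, \tag{10}
$$

where $\mathcal F$ ranges over the flowers with kernel $K$. The second term is omitted if there are none. The right side is nondecreasing in $\sigma$, so Tarski's theorem provides an assignment satisfying Eq. (10). Fix one.

Call $K$ *critical for $v$* if $\sigma_v(K)>\sigma_v(K')$ for every proper subset $K'$ of $K$. For $1\le s\le w$, at most $R^s$ matchings with $s$ edges are critical for $v$. Otherwise they contain a flower, by Lemma 4. By Eq. (10), the value of its kernel is at least that of its lowest-valued member, and so that member is not critical.

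**Step 2: A matching on which the certified values are upper bounds.** A uniformly random perfect matching contains a given matching with $s$ edges with probability $(n-s)!/n!\le(e/n)^s$. By Eq. (8), the probability that it contains a matching that has more than $d$ edges and is critical for some node is at most

$$
M\sum_{s=d+1}^{w}2^{-s}<M2^{-d}\le1.
$$

Fix a perfect matching $x$ that contains none.

Among the members of $\mathcal K$ contained in $x$, an inclusion-minimal maximizer of $\sigma_v$ is critical. It therefore has at most $d$ edges, and

$$
\sigma_v(K)\le z^x_v\qquad\text{for all }K\in\mathcal K\text{ with }K\subseteq x. \tag{11}
$$

We claim that $z^x\ge\varphi(x,z^x)$. At an input for an edge $e\in x$, Eq. (10) gives $\sigma_v(\{e\})=1$. At the other inputs there is nothing to prove.

At a gate $v$, choose for each argument $v_i$ a matching $K_i\subseteq x$ with at most $d$ edges that attains $z^x_{v_i}$. Their union $K$ is a matching with at most $bd=w$ edges, and $z^K_{v_i}\ge z^x_{v_i}$ for each $i$. Eqs. (10) and (11) give

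$$
z^x_v\ge\sigma_v(K)\ge\varphi_v(K,z^K)\ge\varphi_v(x,z^x).
$$

This proves the claim. Hence there is a solution $z\le z^x$ on $x$.

**Step 3: Graphs on which the certified values are lower bounds.** For each pair $(v,K)$ with $\sigma_v(K)>\varphi_v(K,z^K)$, fix one flower attaining the maximum in Eq. (10). Call a graph *good* if it contains a petal of every fixed flower.

We have $M\le n^w$, $|\mathcal K|\le n^{3w}$ and $w+1\le n^w$. A union bound gives

$$
\Pr[\mathbf G\text{ is not good}]\le n^{5w}e^{-m}=n^{-2w}. \tag{12}
$$

Let $G$ be good, and fix a node $v$. Among the members of $\mathcal K$ contained in $G$, let $K$ be an inclusion-maximal maximizer of $\sigma_v$.

If $\sigma_v(K)>\varphi_v(K,z^K)$, then the fixed flower has a member $K'\supsetneq K$ contained in $G$, with $\sigma_v(K')\ge\sigma_v(K)$. This contradicts the choice of $K$. Therefore

$$
z^G_v\le\sigma_v(K)=\varphi_v(K,z^K)\le\varphi_v(G,z^G).
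$$

This holds for every $v$, so there is a solution $z'\ge z^G$ on $G$.

**Step 4: A good cover containing the certificate.** Let $K_0\subseteq x$ attain $z^x_{\rm out}$, with $|K_0|\le d$. All rows of $K_0$ lie in $U$ with probability at least $\theta_1^d\ge n^{-d}$.

Condition on this event. By Markov's inequality, $U$ has more than $\delta n/2$ further rows with probability at most $1/4$. Likewise, $|W|>k$ with probability at most $1/4$.

Since $d\le\delta n/2$, the graph $\mathbf G$ is a $(\delta,k)$-cover containing $K_0$ with probability at least $n^{-d}/2>n^{-2w}$. By Eq. (12), some such cover $G$ is good. For the solutions from Steps 2 and 3,

$$
z'_{\rm out}\ge z^G_{\rm out}\ge\sigma_{\rm out}(K_0)=z^x_{\rm out}\ge z_{\rm out}. \qquad∎
$$
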